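# How Many Members Fit in a Hyper-Batch Ensemble? Sharp Thresholds and the Proportional Limit for Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch and hyper-batch ensembles train $K$ networks, possibly with different hyperparameters, inside one set of weight matrices. We determine how large $K$ can be relative to the width $n$. We consider smooth networks of fixed depth, trained for a fixed number of gradient steps in the feature-learning scaling. Only the hidden matrices are shared, the rank-1 factors start as uniform random signs, and the members' gradients are summed.

For all $K=O(n)$ and training sets of any size, sharing shifts each member's expected prediction by at most $K/n$, up to a factor $n^\varepsilon$. For $K\le n^{1-\varepsilon}$ and a fixed number of outputs, this deterministic shift is the only effect visible at the scale $n^{-1/2}$ of seed-to-seed variation. We obtain three thresholds for agreement with independent training: $n^{1/3}$ for the ensemble average, $n^{1/2}$ for individual members, and $n$ for their large-width limits. An explicit example shows that no choice of signs improves these exponents.

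For $K$ proportional to $n$, with fixed data and finitely many hyperparameter settings, we derive the exact limit of training. The members no longer learn what they would learn alone. They interact through Gaussian fields and linear reaction terms, given by a finite recursion.

## 1 Introduction

Deep ensembles [1] combine networks trained from different seeds. Wenzel et al. [2] showed that varying the hyperparameters as well improves accuracy and uncertainty estimates. Their *hyper-deep ensembles* train the members separately. Their *hyper-batch ensembles* build on [3, 4] and give each member a rank-1 modulation of shared weights.

A shared layer stores $O(n^2+Kn)$ numbers instead of $Kn^2$. In terms of memory, there is room for about $n$ members. However, every member writes its gradients into a matrix that all the others read. We study this interference with two goals.

First, we seek the ensemble sizes for which sharing is harmless. In the feature-learning scaling, hyperparameters can change predictions by order one, whereas seeds change them by about $n^{-1/2}$. A result about uncertainty must resolve this finer scale, and must do so as $K$ grows.

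Second, we seek to describe an ensemble that fills the available room. When $K$ is proportional to $n$, the interference is as large as a member's own update, and a different limit appears.

### 1.1 Related work

**Ensembles with shared weights.** The closest work is that of Velikanov et al. [5]. For a fixed number of members in the infinite-width kernel regime, they prove that centered modulations and summed gradients yield independent members. We adopt both choices from them. They also observe experimentally that a finite network has an optimal ensemble size. Cheung et al. [6] proposed storing many models in superposition with random keys, including signs. Zamyatin et al. [7] report almost no diversity for modulations initialized around one. The theoretical result of [2] concerns a single linear model and does not address interference.

**Wide networks that learn features.** We use the maximal-update scaling and a variant of the tensor programs of Yang and Hu [8]. Finite-width fluctuations were computed by field-theoretic methods in [9]. Quantitative and central limit theorems for classes of programs appear in [10, 11, 12]. For fixed $K$ and fixed data, a batch ensemble is itself a tensor program. Limit theorems for a fixed program do not cover a number of members that grows like a power of $n$.

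**Nonlinear random matrices.** Concentration was used to control nonlinear feature matrices in [13], and our bounds rest on the matrix Efron–Stein inequality of [14]. Replacing an entrywise nonlinearity by a linear term plus noise goes back to [15, 16]. Our diagrams follow the graph expansions of [17, 18], and the product in Section 4 is the free Wick product [19]. Here these ideas must apply to matrices that are repeatedly updated with their own nonlinear images.

### 1.2 Contributions

Both results concern smooth networks, fixed depth and training time, and the protocol of Section 2.

**(a) Sharp size thresholds.** We couple a hyper-batch ensemble with independently trained networks, with bounds explicit in $K$ and $n$ (Theorem 1). The resulting exponents $1/3$, $1/2$ and $1$ are optimal in the worst case (Proposition 4).

**(b) The limit at capacity.** For $K$ proportional to $n$, fixed data and finitely many hyperparameter settings, we compute the limit of every member (Theorem 3).

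The main tool is a bound on the change of *all* members when one random variable is resampled. We show that this bound survives every operation of training.

## 2 Background

We write $\circ$ for the entrywise product and $\operatorname{av}(x)=n^{-1}\sum_i x_i$. The notation $X\prec a_n$ means that
$$(\mathbb E|X|^p)^{1/p}\le C_{p,\varepsilon}\,n^\varepsilon a_n\qquad\text{for all }p\ge1,\ \varepsilon>0.$$
Such bounds can be added, multiplied, and maximized over polynomially many variables.

### 2.1 Hyper-deep and hyper-batch training

**Example of the multi-layer perceptron.** For a bounded input $x$ of any dimension, let
$$z^1=W^{\rm in}x,\qquad h^\ell=\phi(z^\ell),\qquad z^{\ell+1}=W^{\ell+1}h^{\ell},\qquad f(x)=\tfrac1n(W^{\rm out})^\top h^L .$$
The weights start as independent centered Gaussians, with variance $\sigma^2/n$ in the hidden $n\times n$ matrices and variance one elsewhere. Let $\chi$ be the gradient of the loss in $f$, and set
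$$\delta^L=\phi'(z^L)\circ W^{\rm out}\chi,\qquad \delta^{\ell-1}=\phi'(z^{\ell-1})\circ(W^\ell)^\top\delta^\ell .$$
A training step multiplies the weights by a decay factor $\beta$. It then subtracts the minibatch averages of $\eta\,\delta^1x^\top$, $\frac\eta n\delta^\ell(h^{\ell-1})^\top$ and $\eta\,h^L\chi^\top$ from the input, hidden and output weights.

Each member has its own $\sigma,\beta,\eta$, which may vary by layer, and its own label smoothing and minibatches. These choices are deterministic and bounded, with $\sigma$ and $\beta$ bounded away from zero. The *deep* ensemble trains the members independently.

In the *batch* ensemble, the input and output weights remain private. At step $t$, member $k$ uses the hidden matrix $\sigma_k\beta_k^t\,W_t\circ(s_kr_k^\top)$, where $s_k,r_k\in\{\pm1\}^n$ are uniform. The shared matrix starts with variance $1/n$ and follows
$$W_{t+1}=W_t-\frac1n\sum_{k=1}^K\frac{\eta_k}{\sigma_k\beta_k^{t+1}}\ \operatorname*{mean}_{\text{minibatch}}\ (s_k\circ\delta_k)(r_k\circ h_k)^\top. \tag{1}$$
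Weight decay is thus carried by a private scalar. For $K=1$, this is ordinary training.

### 2.2 Training programs

A *program* is a finite acyclic computation whose nodes are vectors in $\mathbb R^n$. Scalars are stored as constant vectors. Each node is an input or is obtained from earlier nodes as

- a coordinatewise map $\psi(x_1,\dots,x_q)$;
- a linear combination $\sum_jc_jx_j$;
- a mean $\operatorname{av}(x)\mathbf 1$;
- a layer $Wx$ or $W^\top x$, where $W=G/\sqrt n+\frac1n\sum_jc_jv_ju_j^\top$.

Here the $c_j$ are deterministic, and $G$ belongs to a list of independent standard Gaussian $n\times n$ matrices. The output $f\in\mathbb R^m$ consists of the means of $m$ nodes.

All members run the same program. Their data, hyperparameters and private weights enter through the inputs. Independent executions give $f_k^{\rm deep}$. In the batch execution, each $G$ comes with signs $s_k,r_k$, and member $k$ uses
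$$\Big[\frac G{\sqrt n}+\frac1n\sum_{l=1}^K\sum_jc_j(s_l\circ v_{j,l})(r_l\circ u_{j,l})^\top\Big]\circ(s_kr_k^\top) \tag{2}$$
in place of $W$. Its output is $f_k^{\rm batch}$.

We fix an integer $D$ and constants $(M_p)$, and assume the following.

**(A1)** The program has depth at most $D$ and at most $D$ matrices $G$. Each coefficient list has $\sum_j|c_j|\le D$. Each $\psi$ is $C^3$ with at most $D$ arguments, and its derivatives of orders $0$ to $3$ are bounded by $D(1+|x|)^D$. Finally, $K\le Dn$.

**(A2)** Let $\omega_{ik}$ collect the $i$-th coordinates of all inputs and signs of member $k$. The $\omega_{ik}$ are independent of each other and of the matrices $G$. The signs are uniform, mutually independent, and independent of the inputs. Input coordinates have $p$-th absolute moments at most $M_p$.

Constants in $\prec$ may depend on $D$, $(M_p)$ and $m$. They do not depend on the number of nodes.

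Unrolling (1) gives (2). Section 2.1 is therefore covered for a fixed number of layers, classes and steps, with activations such as tanh or GELU and with the cross-entropy or squared loss. The minibatch size is arbitrary, so a member's update can have full rank.

Trainable rank-1 factors are also covered: write each factor as its initial sign times a private trainable gain. The self-tuning term of [2], with a frozen bounded embedding, adds a second shared matrix with its own signs. In both cases, the deep ensemble consists of independent copies of the one-member model.

## 3 Ensembles below capacity

A bar denotes an average over the members.

**Theorem 1.** *Assume (A1)–(A2). Let $b_k=\mathbb Ef_k^{\rm batch}-\mathbb Ef_k^{\rm deep}$ and $\rho=\sqrt{K/n}+n^{-1/(m+6)}$.*

*(i) Every member satisfies $|b_k|\prec K/n$.*

*(ii) The two ensembles can be coupled so that*
$$f_k^{\rm batch}=f_k^{\rm deep}+b_k+e_k,\qquad \mathbb E|e_k|^2\prec\frac{\rho^2}{n},\qquad \mathbb E|\bar e|^2\prec\frac{\rho^2}{nK}.$$

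*(iii) For every deterministic $a\in\mathbb R^K$, we have $\sum_ka_k(f_k^{\rm batch}-\mathbb Ef_k^{\rm batch})\prec|a|_2/\sqrt n$.*

The proof is in Appendices A and B. By (iii), a member fluctuates on the scale $n^{-1/2}$ at most, and the average on the scale $(nK)^{-1/2}$ at most, up to $n^\varepsilon$. Comparing these scales with $K/n$ gives three thresholds.

| Ensemble size | Root-mean-square difference between batch and deep |
|---|---|
| $K\le n^{1/3-\varepsilon}$ | $o((nK)^{-1/2})$ for the ensemble average |
| $K\le n^{1/2-\varepsilon}$ | $o(n^{-1/2})$ for each member |
| $K\le n^{1-\varepsilon}$ | $o(1)$ for each member, and $o(n^{-1/2})$ after centering |

The rate $K/n$ has a simple origin. The effect of one member on another is a product of two overlaps, one on each side of the shared matrix. Each has size $n^{-1/2}$. The difficulty is to prove this while all $K$ members interact.

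**Corollary 2.** *In the setting of Section 2.1, let $\mathcal L(\pi)$ be the negative log-likelihood of $\sum_k\pi_k\operatorname{softmax}(f_k(x))$ under any fixed test distribution with bounded inputs. Under any coupling,*
$$\sup_{\pi\text{ in the simplex}}\big|\mathcal L^{\rm batch}(\pi)-\mathcal L^{\rm deep}(\pi)\big|\prec K/n+n^{-1/2}.$$

*Proof.* At each input, the losses differ by at most $2\max_k|f_k^{\rm batch}(x)-f_k^{\rm deep}(x)|_\infty$. Apply (i) and (iii), using $K=1$ in (iii) for the deep members. Then integrate over $x$ by Minkowski's inequality. ∎

One set of hidden matrices can therefore hold a random search with $n^{1-\varepsilon}$ trials. Any ensemble selected from it has asymptotically the same loss as its separately trained counterpart, including under distribution shift.

## 4 Ensembles at capacity

**(A3)** The program does not depend on $n$. There are finitely many member types $\lambda$, with counts satisfying $K_\lambda/n\to\alpha_\lambda>0$. The law of $\omega_{ik}$ depends only on the type of $k$.

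In the limit, each node becomes one real random variable for each type. It describes a typical neuron of a typical member. We also need to record the chains of matrix products that produce these variables.

**Letters and words.** The *classes* are the types, together with a class $0$ for the neurons. Set $\alpha_0=1$.

Each matrix $G$ gives letters $\mathsf g$ and $\mathsf g^*$ from class $0$ to class $0$. All these letters are orthonormal. A centered variable $x$ of type $\lambda$ gives a letter $[x]$ from $0$ to $\lambda$, and an adjoint $[x]^*$ from $\lambda$ to $0$. Their inner products are
$$\langle[x],[y]\rangle=\langle[x]^*,[y]^*\rangle=\mathbb E\,xy.$$
Letters with different endpoints are orthogonal.

A *word* is a nonempty sequence of letters, each starting where the previous one ends. Its adjoint lists the adjoint letters in reverse order. Words of different lengths are orthogonal. For equal lengths, the inner product is the product of the letterwise inner products, times $\alpha_c$ for each intermediate class $c$.

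If the letter $a$ ends at class $c$ and the letter $b$ starts there, define the bilinear product
$$(wa)\star(bw')=wabw'+\alpha_c\langle a^*,b\rangle\;w\star w'. \tag{3}$$
The conventions are $w\star\varnothing=\varnothing\star w=w$ for nonempty $w$, and $\varnothing\star\varnothing=0$.

**From words to variables and back.** To words $w$ of length at least two from $0$ to $\lambda$, attach centered jointly Gaussian variables $\zeta(w)$ with covariance $\langle w,w'\rangle$. They are independent of the inputs and signs. Put $\zeta([x])=x$ and extend linearly.

For a centered variable $x$, let $\zeta(w_x)$ be its $L^2$ projection onto the Gaussian variables $\zeta(w)$ of its type created so far. Define
$$\widehat x=w_x+[x-\zeta(w_x)].$$

**The recursion.** Inputs and signs have the law of $\omega_{ik}$. Coordinatewise maps and linear combinations act on the variables directly, and means become expectations. A layer $z=Wx$ becomes
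$$z^\lambda=\sum_jc_j\,\mathbb E[u_j^\lambda x^\lambda]\,v_j^\lambda+s\,\zeta\Big(\mathsf g\star\widehat{rx^\lambda}+\sum_{j,\mu}c_j\;\widehat{sv_j^\mu}\star\big((\widehat{ru_j^\mu})^*\star\widehat{rx^\lambda}\big)\Big). \tag{4}$$
Each sign has the type of the variable it multiplies. For $W^\top x$, exchange $s\leftrightarrow r$, $u\leftrightarrow v$ and $\mathsf g\leftrightarrow\mathsf g^*$.

**Theorem 3.** *Assume (A1)–(A3). The recursion is well defined. For a member $k$ of type $\lambda$, the values of all nodes at a uniformly random neuron converge jointly in law to the variables of type $\lambda$. For every node $z$ and every $p<\infty$,*
$$\operatorname{av}(z_k^{\rm batch})\longrightarrow\mathbb E\,z^\lambda\quad\text{in }L^p.$$

The proof is in Appendix C. The sum over $\mu$ in (4) is the interference. Concatenations in (3) produce Gaussian fields, and contractions produce reaction terms.

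## 5 Illustrations

### 5.1 The thresholds are sharp

Consider the linear network $f=\frac1na^\top Wu$ with loss $-f$. The private vectors $a$ and $u$ start as independent uniform signs. The first step trains $W\leftarrow W+au^\top/n$. The second trains $a\leftarrow a+Wu$.

**Proposition 4.** *Let the signs $(s_k,r_k)_{k\le K}$ have any joint law independent of the initial weights. Then*
$$\mathbb Ef_k^{\rm deep}=3,\qquad \operatorname{Var}f_k^{\rm deep}=\frac{11}n,\qquad b_k=\frac{K-1}n,\qquad \operatorname{Var}f_k^{\rm batch}\ge\frac{11+4(K-1)/n}{n}.$$

*Proof.* The vectors $\tilde a_l=s_l\circ a_l$ and $\tilde u_l=r_l\circ u_l$ are independent uniform signs. After the first step, the entrywise product of $a_k$ with the preactivation of member $k$ is $y=\mathbf 1+g+d$, where
$$g=\tilde a_k\circ G\tilde u_k/\sqrt n,\qquad d=\sum_{l\ne k}\operatorname{av}(\tilde u_l\circ\tilde u_k)\;\tilde a_k\circ\tilde a_l .$$
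The vector $g$ is standard Gaussian and independent of all signs. The final output is $\operatorname{av}(y+y\circ y)$. Its mean is $3+3\mathbb Ed_1+\mathbb Ed_1^2$, and its variance given the signs is $n^{-2}\sum_i((3+2d_i)^2+2)$. Now $\mathbb Ed_1=0$ and $\mathbb Ed_1^2=(K-1)/n$. Independent training is the case $d=0$. ∎

Under any coupling, the root-mean-square difference is at least the difference of the means. It is also at least the difference of the standard deviations. Each row of the table therefore fails once $K$ reaches the order $n^{1/3}$, $n^{1/2}$ or $n$, respectively.

**The best ensemble size.** For a fixed target $y_0$ and $K\le n^{1-\varepsilon}$, Theorem 1(ii) gives
$$\mathbb E(\bar f^{\rm batch}-y_0)^2=\Big(3-y_0+\frac{K-1}n\Big)^2+\frac{11+o(1)}{nK}.$$
To approximate the infinite deep ensemble, take $y_0=3$. The best size is then $K\sim(11n/2)^{1/3}$. For $y_0<3$, the best size stays bounded as $n$ grows, because each member adds a bias of the same order as the entire gain from averaging seeds.

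### 5.2 Interference changes the effective hyperparameters

Take $f=\operatorname{av}(\phi(W\mathbf 1))$ and one step on the loss $-f$, with learning rate $\eta_\lambda$. Before the step, the limiting preactivation is $z=s\,\zeta(\mathsf g[r])\sim\mathcal N(0,1)$.

Gaussian integration by parts gives $\widehat{s\phi'(z)}=\theta\,\mathsf g[r]+[N]$, where $\theta=\mathbb E\phi''(z)$ and $\theta^2+\mathbb EN^2=\mathbb E\phi'(z)^2$. By (3) and (4), the preactivation after the step is
$$\Big(1+\theta\sum_\mu\alpha_\mu\eta_\mu\Big)z+\eta_\lambda\phi'(z)+\Big(\mathbb E\phi'(z)^2\sum_\mu\alpha_\mu\eta_\mu^2\Big)^{1/2}z',$$
where $z'$ is an independent standard Gaussian. Independent training gives $z+\eta_\lambda\phi'(z)$. The other members thus rescale the initial weights and inject noise, by amounts set by *their* learning rates.

## 6 Discussion

**Towards the original protocol.** Our protocol differs from that of [2] in several ways. We keep the boundary layers private, center the signs, sum the gradients, and apply weight decay through private scalars. We also fix the hyperparameters in advance, so the validation-driven tuning step is not analyzed.

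Centering matters. In Section 5.1, start from $a=u=\mathbf 1$ and use independent signs of mean $\mu_0$. The same calculation gives $b_k\ge3(K-1)\mu_0^4$, which does not vanish with the width.

**Towards longer training.** Our constants grow quickly with the depth and the number of steps. ReLU activations and Adam on the shared matrices are not covered. We do not know whether the factors $n^\varepsilon$ are needed, and we do not claim that the term $n^{-1/(m+6)}$ is optimal.

## Broader Impact

Shared weights can bias all members in the same direction while leaving their spread almost unchanged. Agreement among the members will not reveal this bias. This matters when their spread is used to decide whether a prediction can be trusted.

# Supplementary Material

## A Uniform bounds for interacting members

### A.1 Problem statement

Stack the members' copies of a node as the columns of an $n\times K$ array. Stack the signs attached to a matrix $G$ as $S$ and $R$. Let $\operatorname{off}$ erase the diagonal. For a deterministic $\Theta\in[0,1]^{K\times K}$ with zero diagonal, define
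$$\mathsf GX=S\circ\frac{G(R\circ X)}{\sqrt n},\qquad Q_R(U,X)=\frac{\operatorname{off}\big((R\circ U)^\top(R\circ X)\big)}{\sqrt n},$$
$$\mathsf C^\Theta(V;U,X)=S\circ\frac{(S\circ V)\big(\Theta\circ Q_R(U,X)\big)}{\sqrt n},\qquad \mathsf MX=\frac{\mathbf 1\mathbf 1^\top X}n .$$
When all off-diagonal entries of $\Theta$ equal one, the layer (2) is
$$\mathsf GX+\sum_jc_j\big[V_j\circ\mathsf M(U_j\circ X)+\mathsf C^\Theta(V_j;U_j,X)\big]. \tag{5}$$
We allow any $\Theta$ in (5). The entry $\Theta_{lk}$ controls how much member $k$ reads of the update of member $l$.

An *expression* is an array built from inputs and bounded deterministic arrays by the following operations:

- linear combinations with bounded $\sum_j|c_j|$;
- entrywise $C^2$ maps of boundedly many arguments, with polynomial bounds on derivatives of orders $0$ to $2$;
- $\mathsf M$, $\mathsf G$ and $\mathsf C^\Theta$, and their versions with $S\leftrightarrow R$ and $G\leftrightarrow G^\top$.

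The depth and all these bounds depend only on $D$. Every node is an expression.

### A.2 Direct consequences and tools

Reversing all signs of one member preserves the joint law. By induction, it also leaves every expression unchanged, since the reversed signs occur in pairs. For any expressions $U$ and $X$, it follows that
$$\mathbb E[S\circ X]=\mathbb E[R\circ X]=0,\qquad \mathbb E\,Q_R(U,X)=\mathbb E\,Q_S(U,X)=0. \tag{6}$$

Let $(\xi_\nu)$ list the $\omega_{ik}$ and the entries of the matrices $G$. Take an independent copy $(\xi'_\nu)$. Let $\Delta_\nu Y$ be the change in $Y$ when $\xi_\nu$ alone is replaced by $\xi'_\nu$. Let $\mathcal J(Y)$ be the matrix with columns $\operatorname{vec}\Delta_\nu Y$.

We write $\|\cdot\|_p$ for the Schatten norm. Theorem 4.2 of [14] and Jensen's inequality give, for a square-integrable Hermitian $Y$ and an integer $p\ge1$,
$$\mathbb E\|Y-\mathbb EY\|_{2p}^{2p}\le(2p-1)^p\;\mathbb E\Big\|\sum_\nu(\Delta_\nu Y)^2\Big\|_p^p. \tag{7}$$
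This includes scalars. We also use, for $p\ge1$,
$$\max\big(\|AB\|_p,\ \|A\circ B\|_p\big)\le\|A\|_{2p}\|B\|_{2p}. \tag{8}$$
The bound on $A\circ B$ holds because its singular values are weakly majorized by the products $\sigma_i(A)\sigma_i(B)$ [20, Section 5.5].

Call a random matrix $M$ *moderate* if $\mathbb E\|M\|_p^p\le C_pn^2$ for every even $p\ge2$. By (8), matrix products and entrywise products of moderate matrices are moderate. So are bounded linear combinations and products with contractions. If $|M'_{ab}|\le M_{ab}$ with $M$ moderate, then $M'$ is moderate, as one sees by expanding the trace.

An array $Y$ with at most $Dn$ rows and columns is *tame* if $\operatorname{diag}(\operatorname{vec}Y)$ and $\mathcal J(Y)$ are both moderate. Letting $p$ be large, and using (7) for the last bound, we get
$$\max_a|Y_a|\prec1,\qquad\|\mathcal J(Y)\|_{\rm op}\prec1,\qquad \langle A,Y-\mathbb EY\rangle\prec\|A\|_2 \tag{9}$$
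for tame $Y$ and deterministic $A$.

### A.3 Preliminary lemmas

**Lemma 5.** *If $Y$ is square-integrable and centered, and $\mathcal J(Y)$ is moderate, then $Y$ is tame and $\mathbb E\|Y/\sqrt n\|_{2p}^{2p}\le C_pn$.*

*Proof.* Put $H=\mathcal J(Y)\mathcal J(Y)^\top$. The scalar case of (7) gives
$$\sum_a\mathbb E|Y_a|^{2p}\le C_p\,\mathbb E\sum_aH_{aa}^p\le C_p\,\mathbb E\operatorname{tr}H^p\le C_p'n^2.$$
Next, $\sum_\nu\Delta_\nu Y\Delta_\nu Y^\top$ is the sum of the diagonal blocks $H_k$ of $H$ indexed by the columns of $Y$. Therefore
$$\Big\|\sum_kH_k\Big\|_p^p\le(Dn)^{p-1}\sum_k\|H_k\|_p^p\le(Dn)^{p-1}\operatorname{tr}H^p .$$
The same holds for $Y^\top$. Applying (7) to the Hermitian dilation of $Y$ yields $\mathbb E\|Y\|_{2p}^{2p}\le C_pn^{p+1}$. ∎

**Lemma 6.** *If $X_1,\dots,X_q$ are tame and $\psi$ is an entrywise map as in A.1, then $\psi(X_1,\dots,X_q)$ is tame.*

*Proof.* The entries are controlled by polynomial growth. Taylor's formula gives
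$$\mathcal J(\psi(X))=\sum_j\operatorname{diag}(\operatorname{vec}\partial_j\psi(X))\,\mathcal J(X_j)+E,$$
where, for some fixed integer $d$,
$$|E_{a\nu}|\le C(1+|X_a|^{2d})\sum_j\big(\mathcal J(X_j)_{a\nu}^2+\mathcal J(X_j)_{a\nu}^{2d+2}\big).$$
The first sum is moderate. The bound on $E$ is a moderate diagonal matrix times a sum of entrywise powers of moderate matrices. Hence $E$ is moderate too. ∎

**Lemma 7.** *If $A$ and $B$ are tame and centered, then $\mathcal J(AB/\sqrt n)$ is moderate.*

*Proof.* We have $\Delta_\nu(AB)=(\Delta_\nu A)B+A\,\Delta_\nu B+\Delta_\nu A\,\Delta_\nu B$. The first two terms contribute $(B^\top/\sqrt n\otimes I)\mathcal J(A)$ and $(I\otimes A/\sqrt n)\mathcal J(B)$. Both Kronecker factors are moderate by Lemma 5.

For the third term, let $P$ have columns $\operatorname{vec}\Delta_\nu A\otimes\operatorname{vec}\Delta_\nu B$. Then
$$P^\top P=\big(\mathcal J(A)^\top\mathcal J(A)\big)\circ\big(\mathcal J(B)^\top\mathcal J(B)\big),$$
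so $P$ is moderate by (8). Matrix multiplication acts on these tensors as the linear map $(T_{ijj'k})\mapsto(\sum_jT_{ijjk})$, whose norm is at most $\sqrt{Dn}$. Dividing by $\sqrt n$ completes the proof. ∎

### A.4 Main proposition

**Proposition 8.** *All expressions and all their overlaps $Q_R,Q_S$ are tame, uniformly in $\Theta$.*

*Proof.* For the inputs and for $S,R,G$, the matrix $\mathcal J$ has at most one nonzero entry in each row and column. These arrays are tame by (A2). Linear combinations and $\mathsf M$ preserve tameness, and Lemma 6 handles entrywise maps.

Let $U,V,X$ be tame expressions. By Lemma 6 and (6), the arrays $R\circ U$, $S\circ V$ and $R\circ X$ are tame and centered. Consider in turn
$$G(R\circ X)/\sqrt n,\qquad Q_R(U,X),\qquad (S\circ V)\big(\Theta\circ Q_R(U,X)\big)/\sqrt n .$$
Each is centered by (6), since the first and third have the form $S\circ(\text{expression})$. Each has moderate $\mathcal J$ by Lemma 7, and is then tame by Lemma 5. A final entrywise multiplication by $S$ shows that $\mathsf GX$ and $\mathsf C^\Theta(V;U,X)$ are tame. Induction on the depth concludes. ∎

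## B Proof of Theorem 1

### B.1 Differentiating through training

**Lemma 9.** *Let $\partial$ be the derivative in a direction $(\dot\Theta,\dot G)$. For a node $Z$ and an expression $A$, the quantity $\frac1n\langle A,\partial Z\rangle$ is a linear combination, with bounded sum of absolute coefficients, of terms*
$$\frac1n\big\langle\dot\Theta,\;Q_S(V,A')\circ Q_R(U,X)\big\rangle\qquad\text{and}\qquad n^{-3/2}\big\langle S\circ V,\;\dot G(R\circ U)\big\rangle .$$
*Here $A',U,V,X$ are expressions that do not depend on the direction. If $\Theta=0$ and $A$ is supported on column $k$, only that column contributes to terms of the second kind.*

*Proof.* Split (5) into its elementary operations. We induct on the depth of $Z$, for all $A$ at once. Inputs have zero derivative. For $Z=\psi(X_1,\dots,X_q)$,
$$\langle A,\partial Z\rangle=\sum_j\langle A\circ\partial_j\psi(X),\partial X_j\rangle,$$
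and the new test arrays are expressions because $\psi$ is $C^3$. Linear combinations are immediate, and $\mathsf M$ is self-adjoint. For $Z=\mathsf GX$, we get one term of the second kind and $\frac1n\langle\mathsf G^*A,\partial X\rangle$, where $\mathsf G^*$ is the transposed version of $\mathsf G$.

For the interference, use
$$\langle A,\mathsf C^\Theta(V;U,X)\rangle=\langle\Theta,\;Q_S(V,A)\circ Q_R(U,X)\rangle .$$
Differentiating $\Theta$ gives a term of the first kind. The right side is invariant under $(V,A,S)\leftrightarrow(U,X,R)$. It is also invariant under the simultaneous exchanges $V\leftrightarrow A$, $U\leftrightarrow X$, $\Theta\leftrightarrow\Theta^\top$. Hence each of $\partial V,\partial U,\partial X$ is paired with an expression of the form $\mathsf C$ built from the other three arrays, and the induction applies.

Each step multiplies the sum of absolute coefficients by a constant and adds bounded depth. When $\Theta=0$, the test arrays of the form $\mathsf C$ vanish, and all other operations act column by column. ∎

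### B.2 Removing the interference

We treat one output coordinate at a time. If $Z$ is its node, then $\sum_ka_kf_k=\frac1n\langle\mathbf 1a^\top,Z\rangle$. Proposition 8 and (9) prove (iii).

Now take $a\in[-1,1]^K$. Lemmas 6 and 9 and Proposition 8 show that the gradient of $\sum_ka_kf_k$ in $\Theta$ is $T/n$, with $T$ tame. Move $\Theta$ along a segment that changes $N$ entries from zero to one. By (9),
$$\tfrac1n\langle\dot\Theta,T\rangle\prec N/n,\qquad \tfrac1n\langle\dot\Theta,T-\mathbb ET\rangle\prec\sqrt N/n .$$
These bounds are uniform along the segment, so they can be integrated.

Let $f_k^0$ be the output at $\Theta=0$, and put $d_k=f_k^{\rm batch}-f_k^0$. Member $k$ already outputs $f_k^0$ when only column $k$ of $\Theta$ is zero. For a single member we can therefore take $N=K-1$. For the sum of all members we take $N=K(K-1)$. This gives
$$d_k\prec K/n,\qquad d_k-\mathbb Ed_k\prec\sqrt K/n,\qquad \bar d-\mathbb E\bar d\prec1/n. \tag{10}$$
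At $\Theta=0$, member $k$ runs the original program with the matrices $G\circ(s_kr_k^\top)$. These are standard Gaussian and independent of its inputs. Thus $f_k^0$ has the law of $f_k^{\rm deep}$, and $b_k=\mathbb Ed_k$. This proves (i).

### B.3 Removing the shared initialization

Let $G$ now denote all the initial matrices. Given $G$, the vectors $Y_k=\sqrt n(f_k^0-\mathbb Ef_k^0)$ are independent. Also, $Y_k\prec1$.

Fix $k$, and let $Y,Y'$ be copies of $Y_k$ that are independent given $G$. They come from a two-member ensemble with $\Theta=0$. By Lemma 9, each $\langle\nabla_GY_a,\nabla_GY'_b\rangle$ is a bounded linear combination of terms
$$n^{-1}Q_S(V,V')_{12}\,Q_R(U,U')_{12}.$$
Hence $H:=\sum_{a,b}|\langle\nabla_GY_a,\nabla_GY'_b\rangle|\prec1/n$. For smooth $\varphi$ with bounded gradient, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\mathbb E[\varphi(Y)\mid G]\le\mathbb E\langle\nabla_G\varphi(Y),\nabla_G\varphi(Y')\rangle\le\mathbb E\big[H\,|\nabla\varphi(Y)|\,|\nabla\varphi(Y')|\big]. \tag{11}$$
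Polynomial growth justifies differentiation under the conditional expectation.

Choose a smooth partition of unity $(\varphi_x)_{x\in\tau\mathbb Z^m}$, with $\varphi_x$ supported in $x+[-\tau,\tau]^m$ and $|\nabla\varphi_x|\le C/\tau$. Put $p_x=\mathbb E[\varphi_x(Y)\mid G]$. The supports have bounded overlap, so (11) gives $\sum_x\operatorname{Var}p_x\prec\tau^{-2}n^{-1}$.

Round a point $y$ to $x$ with probability $\varphi_x(y)$, and couple the rounded laws maximally. The quadratic Wasserstein distance then satisfies
$$\mathbb E\,\mathcal W_2^2\big(\operatorname{law}(Y\mid G),\operatorname{law}(Y)\big)\le C\tau^2+C\sum_x|x|^2\,\mathbb E|p_x-\mathbb Ep_x|\prec\tau^2+\tau^{-m/2-1}n^{-1/2}.$$
The last step uses Cauchy–Schwarz for $|x|\le n^\varepsilon$, and $Y\prec1$ for the remaining points. With $\tau=n^{-1/(m+6)}$, both terms equal $\tau^2$.

Given $G$, apply these couplings independently to the members. We obtain vectors $Y_k^{\rm deep}$ whose conditional joint law is $\bigotimes_k\operatorname{law}(Y_k)$. Thus $f_k^{\rm deep}=\mathbb Ef_k^0+Y_k^{\rm deep}/\sqrt n$ has the joint law of the deep ensemble.

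The differences $Y_k-Y_k^{\rm deep}$ have second moments $\prec\tau^2$ and are independent given $G$. Their conditional means are $\mathbb E[Y_k\mid G]$, which have second moments $\prec1/n$ by (11) with linear $\varphi$. Therefore
$$\mathbb E|\bar Y-\bar Y^{\rm deep}|^2\prec\tau^2/K+1/n .$$
Since $e_k=d_k-\mathbb Ed_k+(Y_k-Y_k^{\rm deep})/\sqrt n$, these bounds and (10) prove (ii). ∎

## C Proof of Theorem 3

We first establish the rules of Section 4 for explicit polynomial arrays. Proposition 8 then transfers them to the program.

### C.1 Diagrams

Indices are neurons, of class $0$, or members, whose class is their type. A neuron–member pair carries the variable $\omega_{ik}$. A pair of distinct neurons $\{i,j\}$ carries all entries $G_{ij}$ and $G_{ji}$. Different pairs carry independent variables.

A *diagram* $\Gamma$ is a connected finite simple graph with two ordered terminals, such that every vertex lies on a simple path between the terminals. Every vertex has a class, and no edge joins two member vertices. Each edge is labeled by a centered function of its variable with all moments finite.

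If $\Gamma$ has $v$ inner vertices, set
$$Z_\Gamma(i,k)=n^{-v/2}\sum_{\text{placements}}\ \prod_{\text{edges}}\text{label}.$$
The sum runs over injective, class-preserving placements that send the terminals to $(i,k)$. We put $Z_\Gamma(i,i)=0$ and extend $Z$ linearly.

Two placements are uncorrelated unless they use the same edges. Hence $\mathbb EZ_\Gamma(i,k)Z_{\Gamma'}(i,k)$ converges to
$$\langle\Gamma,\Gamma'\rangle=\prod_{\text{inner vertices}}\alpha_c\ \sum_{\text{isomorphisms}}\ \prod_{\text{edges}}\mathbb E[\text{label}\cdot\text{label}'], \tag{12}$$
where the isomorphisms fix the terminals and preserve classes. Let $\mathcal H_{cc'}$ be the Hilbert space generated by the diagrams with terminal classes $c,c'$.

A diagram has two decompositions.

- **In series.** Cutting at the inner vertices that separate the terminals writes it uniquely as a sequence of *blocks*. Isomorphisms respect this sequence. With blocks as letters, (12) is the inner product of words from Section 4, and (3) defines $\Gamma\star\Gamma'$.
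- **In parallel.** It consists of at most one edge between the terminals, together with *strands*, one for each connected component of the inner vertices. A diagram with at least two blocks is a single strand.

### C.2 Preliminary lemmas

Fix the terminal classes. Let $\omega$ be the variable on the terminal pair. Let $\zeta$ be an independent centered Gaussian process on the strands, with covariance (12). For a diagram with terminal-edge label $h$ and strands $\Gamma_1,\dots,\Gamma_q$, put
$$y_\Gamma=h(\omega)\;{:}\,\zeta(\Gamma_1)\cdots\zeta(\Gamma_q)\,{:}\,. \tag{13}$$
The colons denote the Gaussian Wick product, and $h=1$ if there is no terminal edge.

**Lemma 10.** *For $i\ne k$, any finite family $Z_\Gamma(i,k)$ converges to the family $y_\Gamma$, in law and in all joint moments.*

*Proof.* Expand a joint moment. A term vanishes unless every edge is covered at least twice. Each inner index is then used at least twice. By the normalization, only terms that use each inner index exactly twice survive.

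Two vertices with the same index belong to different factors, and their incident edges must cover each other. Their neighbors are therefore paired too. By connectedness, their strands coincide through an isomorphism.

The limit is thus a sum over pairings of strands from different factors, weighted by (12), times the expectation of the terminal-edge labels. This is the moment formula for the Wick products (13) [21, Chapter 3].

Strands do not involve the terminal variable, and Gaussian laws are determined by their moments. So the strands converge in law jointly with $\omega$. Moment convergence also shows that $Z_\Gamma$ differs by $o(1)$ in $L^2$ from the polynomial (13) evaluated at its own strands. Convergence in law follows. ∎

From now on, $\operatorname{off}$ acts only when the rows and columns have the same class.

**Lemma 11.** *Each entry of $\operatorname{off}(Z_\Gamma Z_{\Gamma'})/\sqrt n-Z_{\Gamma\star\Gamma'}$ tends to zero in $L^2$.*

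*Proof.* Let the terminals be $(i,o)$ and $(o,k)$, with $i\neq k$ and $o$ summed. Split the sum according to which vertices of the two diagrams receive the same index. Suppose there are $t$ shared vertices besides $o$, and that the merged graph has $N$ vertices other than $i$ and $k$. The normalization is then $n^{-(N+t)/2}$.

Write the label of each doubled edge as its mean plus a centered remainder, and expand. Delete an edge when its mean is chosen. Let $I$ be the set of vertices other than $i,k$ that are left without edges.

Summing over $I$ gives a factor $O(n^{|I|})$. By orthogonality of placements, the remaining sum has $L^2$ norm $O(n^{(N-|I|)/2})$. The term therefore has norm $O(n^{(|I|-t)/2})$ and survives only if $|I|\ge t$.

If $I$ is empty, this forces $t=0$ and gives the concatenation $\Gamma\Gamma'$.

Suppose $I$ is nonempty. All edges at $I$ are doubled, so the vertices of $I$ and their neighbors are shared. Since $\Gamma$ is connected and $i\notin I$, some shared vertex $x$ lies outside $I$. There are only $t+1$ shared vertices. Hence $|I|=t$, and $x$ is the only neighbor of $I$ outside $I$ in either diagram.

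A simple path from $i$ to $o$ that enters $I$ does so through $x$ and cannot leave. Every vertex lies on such a path. It follows that $o\in I$, and that $I\cup\{x\}$ spans a final sequence of blocks of $\Gamma$. Likewise, it spans an initial sequence of blocks of $\Gamma'$.

These two pieces are matched by an isomorphism, and all their edges are replaced by means. Summing over $I$ and over the isomorphisms gives their inner product (12), times $\alpha_c$ for the class $c$ of $o$. What remains is the concatenation of the unmatched blocks, with its correct normalization $n^{-(N-t)/2}$. These are exactly the contractions in (3). The complete contraction is absent because $i\ne k$. ∎

### C.3 Passing to smooth programs

Wick polynomials are dense in Gaussian $L^2$ [21, Chapter 2]. By Lemma 10, the map (13) therefore identifies $\mathbb R\oplus\mathcal H_{0\lambda}$ with $L^2(\omega,\zeta)$. Words of length at least two correspond to Gaussian variables. The closed span of the blocks consists of the centered variables orthogonal to all such words.

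Suppose a centered $x$ depends on $\omega$ and on finitely many of these Gaussian variables. Its residual after projection onto them is orthogonal to all the others as well, because orthogonal Gaussian components are independent. So $\widehat x$ is precisely the decomposition of $x$ into words. This realizes the recursion of Section 4 inside these spaces.

Put $N_p(Y)=(n^{-1}\mathbb E\|Y/\sqrt n\|_p^p)^{1/p}$. By (A3), $N_2$ is comparable to the root mean square of the entries. Say that an array $Y$ *represents* $y$, written $Y\sim y$, if
$$\lim_{q\to\infty}\limsup_{n\to\infty}N_2(Y-Z_{y_q})=0$$
for finite combinations $y_q\to y$ of diagrams and constants. By (12), the choice of $y_q$ is irrelevant. We treat each type's block of columns separately.

Inputs and signs represent the corresponding functions of $\omega$. The matrix $G$ represents the single edge $\mathsf g$, since its diagonal is negligible. The relation $\sim$ respects linear combinations and transposition. Three further rules are needed.

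**Entrywise maps.** Let $Y_j\sim y_j$ be tame neuron–member arrays, and let $y'$ be a finite combination of diagrams and constants. By Lemma 10 and $L^2$ approximation, a uniformly random entry of $((Y_j)_j,Z_{y'})$ converges in law to $((y_j)_j,y')$.

Tameness bounds all moments of this entry. Hence $\psi(y)\in L^2$, and the mean square of $\psi(Y)-Z_{y'}$ converges to $\mathbb E(\psi(y)-y')^2$. Letting $y'\to\psi(y)$ gives $\psi(Y)\sim\psi(y)$.

**Means.** Let $Y\sim y$ be an expression arising in (5) or at a node. By (9), each column mean differs from its expectation by $\prec n^{-1/2}$. Members of one type are exchangeable, so this expectation tends to $\mathbb Ey$. Thus $\mathsf MY\sim\mathbb Ey$, and each column mean converges in every $L^p$.

**Matrix products.** Let $A\sim a$ and $B\sim b$ be tame and centered, where $a$ and $b$ are finite combinations of words. We claim that
$$P:=\operatorname{off}(AB)/\sqrt n\ \sim\ a\star b .$$
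Approximate each letter by finite combinations of blocks. This gives $a_q\to a$, $b_q\to b$ and $y_q:=a_q\star b_q\to a\star b$. The map $\operatorname{off}$ has norm at most two in every Schatten norm. Lemma 11 and Cauchy–Schwarz therefore yield
$$\lim_q\limsup_nN_1(P-Z_{y_q})=0. \tag{14}$$
By Lemma 5 and (8), $N_4(P)$ is bounded. So $\limsup_nN_2(P-Z_{y_q})$ is bounded in $q$, and interpolation gives (14) with $N_{4/3}$ in place of $N_1$.

For a fixed $q_0$, the norm $N_4(Z_{y_{q_0}})$ is also bounded in $n$. Indeed, Lemma 11 bounds the off-diagonal part of $Z_{y_{q_0}}Z_{y_{q_0}}^\top$, and Lemma 10 bounds its diagonal. With $E=P-Z_{y_{q_0}}$, Hölder's inequality gives
$$N_2(E)^2\le N_4(E)\,N_{4/3}(P-Z_{y_q})+N_2(E)\,N_2(Z_{y_q}-Z_{y_{q_0}}).$$
Let $n\to\infty$ and then $q\to\infty$. We obtain $\limsup_nN_2(E)\le C\|a\star b-y_{q_0}\|$, which proves the claim.

**Conclusion.** We induct over the nodes. All arrays involved are tame by Proposition 8. Every factor in the matrix products of (5) is centered by (6). In particular, the variables $rx$, $ru_j$ and $sv_j$ are centered, so their word decompositions are defined.

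Applying the three rules to (5), and summing over the column types $\mu$, gives (4). Each step creates finitely many words. The argument for entrywise maps gives joint convergence in law, and the rule for means gives convergence of the outputs in $L^p$. ∎
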